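# Limits of Strengthening Graph Edit Distance ILPs: Factorial Search Trees without Deletion Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integer linear programs for the graph edit distance (GED) are usually ranked by their LP relaxations. D'Ascenzo, Meffert, Mutzel and Rossi place their orientation-based formulation (FORI) at the top of such a ranking and the older formulation (F1) at the bottom. We show that these two can change places when they are compared by their smallest branch-and-bound trees. Our main results concern unlabeled graphs, unit costs and branching on variables.

For two independent random graphs with $n$ nodes and expected degree $d$, where $d\to\infty$ and $d\le n^{1/2-\eta}$ for a fixed $\eta>0$, the smallest (FORI) tree has $(d\sqrt n)^{(1+o(1))n}$ leaves with high probability. This remains true if every subproblem receives all valid inequalities supported on $o(n)$ nodes of either graph.

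In contrast, (F1) has a tree with $O(n^4\,3^m)$ leaves for every pair of graphs with at most $n$ nodes each and $m$ edges in total. The difference comes from the deletion variables, which (FORI) omits and which do not affect the LP bound. For large constant $d$, restoring them reduces the tree size from factorial to $2^{\Theta(n)}$. With the cuts above, branching on boundedly many nodes at a time cannot reduce it to $2^{o(n)}$.

## 1 INTRODUCTION

The graph edit distance compares molecules, networks and other structured data by the cheapest sequence of changes that turns one graph into the other. Computing it is NP-hard already for two labeled paths [13]. Exact methods include tree search, separator-based algorithms [3] and integer linear programming (ILP).

Lerouge et al. [12] proposed the formulation (F1), which has variables for substitutions, deletions and insertions. Since the last two kinds are slack variables, they left them out of their second formulation (F2). D'Ascenzo et al. [6] strengthened these models to (F1+) and (F2+), proved that the two give the same LP bound, and introduced the strictly stronger model (FORI). It has no deletion variables either, and it is by far the fastest in their experiments. Its relaxation also dominates the branch match bound used in similarity search [5].

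The experiments in [6] show that (FORI) slows down on Erdős–Rényi graphs as the average degree grows, and the authors propose further polyhedral strengthening as future work. We ask how much such strengthening can achieve. Our measure is the size of the smallest tree that proves optimality, so our lower bounds hold for every variable selection rule and every primal heuristic.

Lower bounds on tree size go back to Jeroslow [11] and have been extended to sparse [1] and general [8] disjunctions. The closest result to ours is due to Dyer, Frieze and McDiarmid [9]. They show that certain LP-based algorithms take superexponential time on dense quadratic assignment problems with random costs. It is also known that auxiliary binary variables can shrink trees on specially constructed instances [7], and that a cut can enlarge the tree built by a particular branching rule [16]. We are not aware of earlier bounds on the smallest trees of the GED formulations, or of a separation between them in this measure.

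**Our contribution** (for unlabeled graphs and unit costs, unless stated otherwise):

- We determine the leading exponent of the tree size of (F2), (F2+) and (FORI) on random graphs with $d\to\infty$ and $d\le n^{1/2-\eta}$. Valid inequalities supported on $o(n)$ nodes do not change it (Theorem 6.4).
- We show that (F1) always has a tree of size single-exponential in the number of edges (Theorem 4.3). For a fixed pattern and a host of bounded degree, quadratic size suffices (Theorem 4.4). A single-exponential bound also holds for fixed label alphabets after adding linearly many variables (Corollary 4.5).
- We give explicit separations, one for cubic graphs and one with $O(n^2)$ leaves for (F1) against $n^{\Omega(n)}$ for (FORI) (Section 6.1).
- We show that on random graphs of large constant degree, single-exponential size is optimal for branching on boundedly many nodes at a time, even with the cuts above (Theorem 6.5).

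## 2 PRELIMINARIES

The graphs $G=(V_G,E_G)$ and $H=(V_H,E_H)$ are simple and undirected, and $N=\max\{|V_G|,|V_H|\}$. Except in Corollary 4.5, they are unlabeled and each insertion or deletion costs 1. We write $i,j$ for nodes of $G$, $k,l$ for nodes of $H$, and $\delta(i)$ for the set of neighbors of $i$. A *pair* is an element of $V_G\times V_H$. Logarithms are natural.

An *embedding* is an injective node map that sends edges to edges. Let $\mu$ be the largest number of edges of a graph that embeds in both $G$ and $H$.

The *weight* $w$ of a possibly fractional solution is the sum of its node and edge substitution variables. In all formulations below, its cost is $K-2w$, where $K$ is the total number of nodes and edges of the two graphs. We therefore maximize $w$. The integer optimum is
$$\mathrm{OPT}=\min\{|V_G|,|V_H|\}+\mu .$$

### 2.1 Branch-and-bound trees

A *tree* for a formulation $M$ is a rooted binary tree of *subproblems*. The two children of an inner subproblem fix one variable of $M$ to 0 and to 1. Any variable may be chosen. A subproblem is *closed* if its LP relaxation has no point of weight greater than OPT. We write $T_M$ for the least number of leaves of a tree whose leaves are all closed.

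All our lower bounds exhibit points of weight at least $\mathrm{OPT}+1$. Hence they also hold if LP bounds are rounded down.

We use two operations repeatedly.

- To *eliminate* a variable, branch on it, close the 1-child by a subtree, and continue in the 0-child. This is a form of probing [15].
- To *settle* a node, branch on its node substitution variables in turn until one is 1 or all are 0. There are at most $N+1$ outcomes, and each determines the node's partner or leaves it unmatched. We also call a node settled if other fixings determine this.

## 3 THE ILP FORMULATIONS

All models have a binary *node variable* $x_{ik}$ for each pair $(i,k)$. Formulation **(F1)** has in addition binary edge substitution variables $y_{ij,kl}$, and one binary *deletion variable*, indexed with $\varepsilon$, for each node and edge of either graph. We use this name for insertions too. Its constraints are
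$$x_{i\varepsilon}+\sum_k x_{ik}=1,\qquad x_{\varepsilon k}+\sum_i x_{ik}=1, \tag{1}$$
$$y_{ij,\varepsilon}+\sum_{kl}y_{ij,kl}=1,\qquad y_{\varepsilon,kl}+\sum_{ij}y_{ij,kl}=1, \tag{2}$$
$$y_{ij,kl}\le x_{ik}+x_{jk},\qquad y_{ij,kl}\le x_{il}+x_{jl}. \tag{3}$$

Formulation **(F2)** has no deletion variables. It consists of
$$\sum_k x_{ik}\le1,\qquad \sum_i x_{ik}\le 1, \tag{4}$$
$$\sum_{l\in\delta(k)}y_{ij,kl}\le x_{ik}+x_{jk}. \tag{5}$$
Formulation **(F2+)** adds (5) with the roles of $G$ and $H$ exchanged. Formulation **(F1+)** consists of (1), (2) and both versions of (5).

We state **(FORI)** in a symmetric notation. For $ij\in E_G$ and $kl\in E_H$, a binary *edge variable* $z(ik,jl)=z(jl,ik)$ belongs to the two pairs $(i,k)$ and $(j,l)$. The constraints are (4) and
$$\sum_{l\in\delta(k)}z(ik,jl)\le x_{ik}\quad(j\in\delta(i)),\qquad \sum_{j\in\delta(i)}z(ik,jl)\le x_{ik}\quad(l\in\delta(k)). \tag{6}$$

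The substitution $y_{ij,kl}=z(ik,jl)+z(il,jk)$ maps the relaxation of (FORI) into that of (F2+) [6, Lemma 6.5]. The two versions of (5) imply (3), and summing them shows that the sums in (2) are at most 1. So the relaxation of (F2+) lies within those of both (F1) and (F2).

We do not use the relation (F2) $\succeq$ (F1) of [6, Lemma 6.2], which fails in general. For $G=K_3$ and $H=K_2$, the point $x\equiv1/3$, $y\equiv 2/3$ has weight 4 in (F2), whereas (F1) allows at most 3.

Let **(FORI-D)** be (FORI) with deletion variables defined by (1) and (2). It has the same LP bound as (FORI). Section 4 branches only on node and deletion variables, so its bounds for (F1) hold for (F1+) and (FORI-D) as well.

**Local cuts.** For $U\subseteq V_G$, the *variables of $U$* are the substitution variables all of whose nodes in $G$ lie in $U$. The definition for $U\subseteq V_H$ is symmetric. An inequality is *$r$-local* if it uses only the variables of one set $U$ with $|U|\le r$. It may involve all nodes of the other graph. For example, (4) and (6) are 2-local.

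Define $T^r_M$ like $T_M$, except that each leaf receives *all* $r$-local inequalities valid for its own integer solutions. Clearly $T^r_M\le T_M$.

**Lemma 3.1.** *For $M\in\{\mathrm{F2},\mathrm{F2+}\}$ we have $T_{\rm FORI}\le 2^{|V_G|/2+1}\,T_M$. The same holds for $T^r$.*

*Proof.* Replace a branching on $y_{ij,kl}$ by successive branchings on its two edge variables. Attach the old 0-subtree where both are 0, and a copy of the old 1-subtree where either is 1.

If an earlier edge variable fixed to 1 involves $i$ or $j$, one of the last two cases is infeasible and becomes a leaf. So along any path the number of copies doubles at most $|V_G|/2$ times, and each copy of an inner subproblem creates at most one extra leaf. The fixings at a copy of an old leaf imply the old fixings, and the old cuts stay valid and $r$-local. □

## 4 SMALL TREES FROM DELETION VARIABLES

Throughout this section we work with (F1). A node or edge is *kept* if its deletion variable is fixed to 0, and *removed* if it is fixed to 1. Thus one branching can require an edge to be matched without saying where.

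**Lemma 4.1.** *Suppose that an edge of $G$ or $H$ is kept and both its ends are settled. Then the subproblem is infeasible unless these ends are matched to the ends of an edge of the other graph that is not removed.*

*Proof.* By (2), some $y_{ij,kl}$ involving the kept edge is positive, so neither $ij$ nor $kl$ is removed. By (3), both $x_{ik}+x_{jk}$ and $x_{il}+x_{jl}$ are positive. Since the ends of the kept edge are settled, $\{i,j\}$ is matched to $\{k,l\}$. □

Once all edges are kept or removed, it remains to refute an isomorphism. Splitting into components is a classical way to avoid factorial search in isomorphism testing [4]. We carry it out along paths, with the LP doing the counting.

**Lemma 4.2.** *Suppose that every edge is kept or removed. Let $G'\subseteq G$ and $H'\subseteq H$ be subgraphs whose edges are exactly the kept edges. Suppose that the fixings force $x$ to be a fractional perfect matching between $V_{G'}$ and $V_{H'}$. If $G'\not\cong H'$, the subproblem has a tree with $O(N^4\,2^{|E_{G'}|+|E_{H'}|})$ leaves, all infeasible.*

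*Proof.* A set of pairs in $V_{G'}\times V_{H'}$ is *consistent* if it is an isomorphism between induced subgraphs of $G'$ and $H'$. By (1) and Lemma 4.1, fixing $x=1$ on an inconsistent set makes the LP infeasible.

A *track* is a consistent sequence $\pi=((i_1,k_1),\dots,(i_t,k_t))$, with $t\ge0$, such that $i_1\dots i_t$ is a path in $G'$. Let $J$ be the set of neighbors of $i_t$ in $G'$ outside this path, with $J=V_{G'}$ if $t=0$. Color each node outside the path by the set of indices $s$ for which it is adjacent to $i_s$. The *type* of $j\in J$ is the isomorphism class of its colored component of $G'-\{i_1,\dots,i_t\}$, rooted at $j$.

Define $L\subseteq V_{H'}$ and its types in the same way. Call $\pi$ *balanced* if every type occurs equally often in $J$ and in $L$.

If $\pi$ is balanced, the components meeting $J$ can be paired with those meeting $L$ by color-preserving isomorphisms. Indeed, colors determine membership in $J$ and $L$. So isomorphic colored components contain equally many nodes of each type, and the type counts determine the component counts. This has two consequences.

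- (a) The empty track is unbalanced, since $G'\not\cong H'$.
- (b) If $j\in J$ and $l\in L$ have different types and $\pi'=(\pi,(j,l))$ is a track, then $\pi'$ is unbalanced.

To see (b), let $C$ and $D$ be the components that define the types of $j$ and $l$. The components relevant to $\pi'$ are those of $C-j$ and $D-l$, and their new colors also record adjacency to $j$ and $l$. If $\pi'$ were balanced, their pairing together with $j\mapsto l$ would be an isomorphism $C\to D$. It would preserve the old colors, since $j$ and $l$ have equal colors by consistency. Then the types would be equal.

We now refute every subproblem in which $x$ is fixed to 1 on an unbalanced track $\pi$, by downward induction on its length. Eliminate $x_{jl}$ for all $(j,l)\in V_{G'}\times V_{H'}$ with $j\in J$ or $l\in L$, except when $j\in J$ and $l\in L$ have the same type. Each 1-child is either inconsistent or, by (b), fixes a longer unbalanced track. In the final 0-child, $x$ must be a fractional perfect matching between $J$ and $L$ that preserves types. No such matching exists, because $\pi$ is unbalanced.

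By (a), we can start from the empty track. Each track is treated at most once and contributes at most $N^2+1$ leaves. A nonempty track is determined by its first pair and the edge sets of its two paths, so there are at most $N^2\,2^{|E_{G'}|+|E_{H'}|}$ of them. □

**Theorem 4.3.** *For all graphs $G$ and $H$, we have $T_{\rm F1}=O(N^4\,3^{|E_G|+|E_H|})$.*

*Proof.* Branch on all edge deletion variables. Let $G'$ and $H'$ consist of the kept edges and their ends. If $|E_{G'}|\le\mu$, the subproblem is closed by (1) and (2). Otherwise $G'\not\cong H'$.

For each $i\in V_{G'}$, eliminate $x_{i\varepsilon}$ and all $x_{ik}$ with $k\notin V_{H'}$. By Lemma 4.1, each 1-child is refuted by settling a neighbor of $i$ in $G'$. Do the same for $H'$. This takes $O(N^3)$ leaves, after which Lemma 4.2 applies. Finally, the sum of $2^{|E_{G'}|+|E_{H'}|}$ over all choices of kept edges is $3^{|E_G|+|E_H|}$. □

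To *explore* a connected graph of kept edges, settle its nodes, starting from a root, so that each later node has an earlier neighbor. Stop at infeasible subproblems. If the other graph has maximum degree $\Delta\ge1$, Lemma 4.1 leaves at most $\Delta$ feasible outcomes for each node after the root. So if the explored graph does not embed in the other graph, exploration closes the subproblem with $O(N^3\Delta^N)$ leaves.

**Theorem 4.4.** *There is a function $f$ such that $T_{\rm F1}\le f(g,\Delta)\,n^2$ whenever $G$ has $g$ nodes and $H$ has $n$ nodes and maximum degree at most $\Delta$.*

*Proof.* Assume $\Delta\ge1$, and branch on the edge deletion variables of $G$ only. If at most $\mu$ edges are kept, the subproblem is closed. Otherwise the graph $G'$ of kept edges does not embed in $H$.

Root each component of $G'$. Call it *rare* if its root has at most $R=g(\Delta+1)^g$ possible images under embeddings of that component. At most $R$ nodes of $H$ lie within distance $g$ of any $g$ given nodes. So a component that is not rare can be added to any embedding of other components. It follows that the union of the rare components does not embed in $H$.

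Explore the rare components one after another. All branches end infeasible. At each of the at most $g$ stages, a feasible subproblem is determined by one of at most $(R\Delta^g)^g$ embeddings of the finished components and one of at most $(n+1)\Delta^g$ partial maps of the current one. Settling the next node has $n+1$ outcomes. □

**Corollary 4.5.** *Let the graphs carry at most $a$ different labels, with edit costs depending only on the labels. For each node or edge of $G$ and each label $\lambda$, add to (F1) or (FORI-D) a binary variable equal to the sum of its substitution variables whose target has label $\lambda$. Then optimality can be proved with $O(N^4(2a+2)^K)$ leaves.*

*Proof.* Decide by branching which nodes and edges are removed, and which target label each kept item of $G$ receives. There are at most $(a+1)^K$ outcomes, and the cost is constant on each. A kept edge with a removed end is refuted by settling its other end.

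Otherwise let $G'$ and $H'$ consist of the kept items, with $G'$ carrying its target labels. If they are isomorphic as labeled graphs, the subproblem contains an integer solution, so its LP bound is at least the GED.

If they are not isomorphic, repeat the proof of Lemma 4.2 with label-preserving isomorphisms, and let colors also record the labels of the edges to the path. The new variables make every label-inconsistent set of pairs infeasible, so the argument is unchanged. □

## 5 LOWER BOUNDS FOR THE ORIENTATION-BASED FORMULATION

A *state* $(\sigma,X,Z)$ consists of an integer solution $\sigma$ of (FORI), a set $X$ of node variables and a set $Z$ of edge variables. Let $|\sigma|$ be the number of pairs matched by $\sigma$.

A node variable is *available* if it is not in $X$ and both its nodes are unmatched in $\sigma$. An edge variable is *available* if it is not in $Z$ and its two node variables are available. A *completion* is a vector that agrees with $\sigma$ on all unavailable variables.

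The next lemma is a randomized form of the asymmetric Prover–Delayer method [2].

**Lemma 5.1.** *Let $B\ge1$ and let $t\ge1$ be an integer. Every (FORI) tree with fewer than $B^t/2$ leaves has a leaf whose fixings hold for all completions of some state with*
$$|\sigma|<t,\qquad |X|\le 4tB,\qquad |Z|\le 2tB^2 .$$

*Proof.* Walk down the tree, starting from the state $(0,\emptyset,\emptyset)$. If the branching variable is unavailable, follow its value in $\sigma$. Otherwise toss a coin that shows heads with probability $1/B$ for a node variable and $1/B^2$ for an edge variable.

- On heads, enter the 1-child. Set the variable to 1 in $\sigma$, together with its node variables if it is an edge variable.
- On tails, enter the 0-child and add the variable to $X$ or $Z$.

An unavailable variable stays unavailable and keeps its value in $\sigma$. So all completions satisfy the fixings made so far. Stop at a leaf or as soon as $|\sigma|\ge t$.

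The path determines the state, and it is followed with probability at most $B^{-|\sigma|}$. No stopping place is an ancestor of another, so there are fewer than $B^t/2$ of them. Hence the walk stops with $|\sigma|\ge t$ with probability less than $1/2$.

A toss increases $|\sigma|$ in expectation by $1/B$ for a node variable and by $2/B^2$ for an edge variable. At the end of the walk, therefore,
$$\mathbb E\big[\,|X|/B+2|Z|/B^2\,\big]\le\mathbb E|\sigma|\le t+1\le 2t .$$
By Markov's inequality, the quantity in brackets exceeds $4t$ with probability at most $1/2$. Some outcome avoids both events. □

**Theorem 5.2.** *Let $H$ be $d$-regular with $n\ge16$ nodes, where $d\ge2$. Let $G$ have at most $n$ nodes and maximum degree at most $d$. With $\tau=|E_G|-\mu$,*
$$T_{\rm FORI}\ge\tfrac12\,n^{\lfloor\tau/(5d)\rfloor/2}.$$

*Proof.* Let $t=\lfloor\tau/(5d)\rfloor$, which we may assume to be positive. Given a smaller tree, apply Lemma 5.1 with $B=\sqrt n$.

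The point $x\equiv1/n$, $z\equiv1/(nd)$ satisfies (4) and (6). Its weight is $|V_G|+|E_G|=\mathrm{OPT}+\tau$. Set its unavailable variables to 0 and add $\sigma$. The two summands use disjoint nodes, so the result is an LP-feasible completion.

Zeroing a node variable together with its edge variables loses at most $(d+1)/n$. At most $2n(t-1)+|X|$ node variables are unavailable. The total loss is thus at most
$$2(t-1)(d+1)+\frac{4t(d+1)}{\sqrt n}+\frac{2t}{d}\le t(3d+4)-2(d+1)\le\tau-1 .$$
So the leaf is not closed. □

### 5.1 Points that survive all local cuts

The uniform point above may violate local cuts, for instance on triangles. In locally sparse graphs, a scaled version of it violates none. The proof builds random star forests, an idea related to the rounding of quadratic assignment relaxations in [14].

We use Hakimi's theorem [10]: for an integer $\kappa$, a graph has an orientation with all outdegrees at most $\kappa$ if every set of $s$ nodes spans at most $\kappa s$ edges.

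**Lemma 5.3.** *Let $|V_G|=|V_H|=n$, $r\ge 2$ and $\Delta\ge1$, and let $\kappa\ge1$ be an integer. Suppose that every set of $s\le r$ nodes of either graph spans at most $\kappa s$ edges. Let*

- *$\sigma$ be an integer solution of (FORI);*
- *$A$ be a set of node variables whose nodes are unmatched in $\sigma$ and have degree at most $\Delta$;*
- *$F$ be a set of edge variables with both node variables in $A$;*
- *$\Omega$ be the set of integer solutions that agree with $\sigma$ outside $A\cup F$.*

*Let $p$ equal $1/(2n)$ on $A$, $1/(256\kappa\Delta n)$ on $F$, and $\sigma$ elsewhere. Then $p$ satisfies every $r$-local inequality valid for $\Omega$. In particular, it satisfies (4) and (6).*

*Proof.* By symmetry, consider $U\subseteq V_G$ with $|U|\le r$. It suffices to find a random member of $\Omega$ whose mean agrees with $p$ on the variables of $U$. Orient $G[U]$ with outdegrees at most $\kappa$. Independently, each $j\in U$ takes at most one of the following roles.

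- For each $x_{jl}\in A$, it becomes a *center* and claims $l$ with probability $1/(8n)$.
- For each out-neighbor $i$, it becomes a *satellite* of $i$ with probability $1/(8\kappa)$.

Next, suppose that $j$ is a satellite of a center $i$ that claims $k$. Then $j$ independently claims at most one node, choosing each $l$ with $z(ik,jl)\in F$ with probability $1/\Delta$.

Match every node that is claimed exactly once to its claimant. Set $z(ik,jl)=1$ if $j$ is a satellite of $i$ and both pairs $(i,k)$ and $(j,l)$ are matched. Adding $\sigma$ gives a member of $\Omega$.

A node $j$ claims a given $l$ as a center with probability at most $1/(8n)$. It does so as a satellite with probability at most
$$\kappa\cdot\frac1{8\kappa}\cdot\frac{\Delta}{8n}\cdot\frac1\Delta=\frac1{64n}.$$
Hence $\mathbb E\,x_{jl}\le 1/n$ on $A$.

Now take $z(ik,jl)\in F$ with $i,j\in U$ and the edge oriented from $j$ to $i$. With probability $1/(64\kappa\Delta n)$, node $i$ is a center claiming $k$ and $j$ is its satellite claiming $l$. Conditioned on this, the expected number of other claims on $k$ or $l$ is at most

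- $1/4$ from centers;
- $1/32$ from satellites of centers other than $i$;
- $1/8$ from satellites of $i$. Each of the at most $\Delta$ neighbors of $i$ claims $l$ in this way with probability at most $1/(8\Delta)$, and none claims $k$.

The sum is less than $1/2$, so $\mathbb E\,z(ik,jl)\ge1/(128\kappa\Delta n)$. By switching edge variables off at random, we make all these inequalities tight without leaving $\Omega$.

On the variables of $U$ in $A$, the numbers $1/n-\mathbb E\,x_{jl}$ lie in $[0,1/n]$. They form a fractional bipartite matching, so they are the mean of a random matching within $A$. Adding $\sigma$ to this matching gives a second random member of $\Omega$. An equal mixture of the two has the required mean. □

## 6 THEORETICAL COMPARISON OF TREE SIZES

### 6.1 Explicit instances

The first separation covers both graphs of equal size and a small pattern in a large host.

**Corollary 6.1.** *Let $G$ be a cubic graph whose $g$ nodes are covered by disjoint triangles. Let $H$ be a triangle-free cubic graph with $n\ge\max\{g,16\}$ nodes. Then*
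$$T_{\rm FORI}\ge\tfrac12\,n^{\lfloor g/45\rfloor/2},\qquad T_{\rm F1}\le\min\{f(g,3)\,n^2,\ 2^{O(n)}\}.$$

*Proof.* Each of the $g/3$ triangles loses an edge, so $\tau\ge g/3$. Apply Theorems 5.2, 4.3 and 4.4. □

With a dense host, polynomial size can face factorial size.

**Theorem 6.2.** *Let $G$ consist of $n/3$ disjoint triangles and let $H=K_{n-1}$. Then $T_{\rm F1}=O(n^2)$ and $T_{\rm FORI}=n^{\Omega(n)}$.*

*Proof.* Here $\mu=n-2$ and $\mathrm{OPT}=2n-3$.

In (F1), eliminate $x_{i\varepsilon}$ for every $i$, after which (1) is infeasible. To close the child $x_{i\varepsilon}=1$, branch on the deletion variables of the two edges at $i$. If one is kept, settle its other end and use Lemma 4.1. If both are removed, the weight is at most OPT. This takes $O(n^2)$ leaves in total.

For (FORI), let $n$ be large and $t=\lfloor n/10\rfloor$. Consider a tree with fewer than $n^{t/2}/2$ leaves. Walk down it, maintaining a matching $\pi$ and a set $X$ of banned pairs, both initially empty. Let $P$ consist of the one or two pairs of the branching variable.

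- If $P\subseteq\pi$, enter the 1-child.
- If $P$ meets $X$, or $P\cup\pi$ is not a matching, enter the 0-child.
- Otherwise select the first pair of $P\setminus\pi$ and toss a coin with heads probability $n^{-1/2}$. On heads, add $P$ to $\pi$ and enter the 1-child. On tails, ban the selected pair and enter the 0-child.

As in Lemma 5.1, the probability of seeing $t$ heads is less than $1/2$. Each ban at a node comes from a toss that would have matched this node on heads. So the probability that some unmatched node lies in more than $n/20$ banned pairs is at most $2n(1-n^{-1/2})^{n/20}=o(1)$. Hence some leaf is reached with $|\pi|\le n/5$ and with no such node.

Choose two triangles untouched by $\pi$, and five unmatched nodes of $H$ that form no banned pair with their six nodes. This is possible since $n/3-n/5\ge2$ and $4n/5-1-6n/20\ge5$. Both graphs have the same number of further unmatched nodes, at least $n/2$. Each lies in at most $n/20$ banned pairs, so by Hall's theorem they have a perfect matching that avoids $X$.

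Set $x=1$ on this matching and on $\pi$, and set $z=1$ whenever both its node variables are 1. Between the six and the five chosen nodes, set $x=1/6$ and $z=1/24$. All other variables are 0. This point satisfies (4), (6) and all fixings at the leaf. Its weight is
$$(n-1)+(n-6)+\frac{6\cdot20}{24}=\mathrm{OPT}+1 .$$
So the leaf is not closed. □

### 6.2 Random graphs

Let $G$ and $H$ be independent Erdős–Rényi graphs with $n$ nodes and edge probability $d/n$. We write *whp* for "with probability tending to 1 as $n\to\infty$". Fix $\eta\in(0,1/2)$ and put
$$\beta=\eta/4,\qquad \gamma=\eta\beta^4/2^{15},\qquad \rho=\gamma/4,\qquad\kappa=\lceil\gamma d\rceil .$$
Below, $d_0$ is a sufficiently large constant depending on $\eta$. In particular, $\kappa\le2\gamma d$ for $d\ge d_0$.

**Lemma 6.3.** *Let $d_0\le d\le n^{1/2-\eta}$. Whp $\mu\le n/\eta$, and each graph has the following properties.*

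1. *It has at most $0.6\,dn$ edges and maximum degree at most $d\log n$.*
2. *At most $\beta n$ nodes have degree greater than $2d$.*
3. *Every set of at least $\beta n$ nodes spans at least $\beta^2dn/4$ edges.*
4. *Every set of $s\le\rho n$ nodes spans at most $\kappa s$ edges.*

*If also $d\le n^{1/5}$, then whp no graph with $v\ge1$ nodes and at least $2v$ edges embeds in both graphs.*

*Proof.* For $m=\lceil n/\eta\rceil$, a union bound over bijections and edge sets gives
$$\Pr[\mu\ge m]\le n^n\big(ed^2/(2m)\big)^m\le n^n\,n^{-2\eta m}\le n^{-n}.$$

Property 1 follows from Chernoff bounds. These also show that a fixed set of at least $\beta n$ nodes has average degree above $2d$, or spans fewer than $\beta^2dn/4$ edges, with probability $e^{-\Omega(\beta^2dn)}$. A union bound over $2^n$ sets gives properties 2 and 3.

Property 4 fails with probability at most
$$\sum_{1\le s\le\rho n}\Big[\frac{en}{s}\Big(\frac{2s}{\gamma n}\Big)^{\kappa}\Big]^s .$$
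Since $2s/(\gamma n)\le1/2$, the bracket is at most $16e\gamma^{-2}2^{-\kappa}\,s/n\le s/n$. So the sum is $o(1)$.

Finally, a common subgraph with $v$ nodes and $2v$ edges exists with probability at most
$$(en^2/v)^v\,(ev/4)^{2v}\,(d/n)^{4v}\le(2d^4/n)^v .$$
For $d\le n^{1/5}$, the sum over $v$ is $o(1)$. □

**Theorem 6.4.** *Let $d_0\le d\le n^{1/2-\eta}$. Whp, each $M\in\{\mathrm{F2},\mathrm{F2+},\mathrm{FORI}\}$ satisfies*
$$(d\sqrt n)^{(1-\eta)n}\;\le\;T_M^{\rho n}\;\le\;T_M\;\le\;(d\sqrt n)^{(1+\eta)n}.$$
*Whp, each $M\in\{\mathrm{F1},\mathrm{F1+},\text{FORI-D}\}$ satisfies $T_M\le4^{dn}$, and also $T_M\le(d\log n)^{5n}$ if $d\le n^{1/5}$.*

*Proof.* Assume the conclusions of Lemma 6.3, and let $n$ be large.

*Lower bound.* Put $t=\lfloor(1-2\beta)n\rfloor$ and $B=d\sqrt n/\log n$. For a (FORI) tree with fewer than $B^t/2$ leaves, Lemma 5.1 gives a leaf and a state with $|\sigma|<t$, $|X|=o(n^2)$ and $|Z|=o(d^2n^2)$.

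In each graph, at least $\beta n$ nodes are unmatched and have degree at most $2d$. Let $A$ and $F$ be the available node and edge variables on these nodes. Each pair of such nodes belongs to at most $4d^2$ edge variables. By property 3,
$$|F|\ge2(\beta^2dn/4)^2-4d^2|X|-|Z|\ge\beta^4d^2n^2/16. \tag{7}$$

Apply Lemma 5.3 with $r=\rho n$ and $\Delta=2d$. All members of $\Omega$ are completions, so they are integer solutions of the leaf. Hence $p$ satisfies the fixings and all cuts at this leaf. By (7),
$$w(p)\ge\frac{|F|}{512\,\kappa dn}\ge\frac{\beta^4n}{2^{14}\gamma}=\frac{2n}{\eta}\ge\mathrm{OPT}+1. \tag{8}$$
Thus $T^{\rho n}_{\rm FORI}\ge B^t/2$. This exceeds $(d\sqrt n)^{(1-\eta)n}$ by a factor $n^{\Omega(n)}$, so Lemma 3.1 gives the bound for (F2) and (F2+) as well.

*Upper bound without deletion variables.* We build a tree for (F2). It also works for (F2+), and Lemma 3.1 transfers it to (FORI).

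Process the edges of $G$ in a fixed order, maintaining a forest in $G$ and an embedding of it in $H$. Skip an edge $e$ if the forest already connects its ends. Otherwise branch on the variables $y_{e,h}$, $h\in E_H$, in turn until one is 1 or all are 0. If $y_{e,h}=1$, settle both ends of $e$ and add $e$ to the forest. By (5), the only feasible outcomes map $e$ onto $h$.

At the end, each edge of $G$ has all its variables fixed to 0 or both ends settled. By (5), the sum of the $y$-variables is at most the number of edges preserved by the partial node map. This is at most $\mu$, so the leaf is closed.

At each stage, a feasible subproblem is determined by its embedded forest. The forest has no isolated nodes, so it has $c\le n/2$ components. Root them and put $D=d\log n$. To describe the embedded forest, mark each node of $G$ as a root, a non-root or absent. Then choose an image for each root, and a parent and an image for each non-root. After the marking, there are at most
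$$n^cD^{2(n-c)}\le(D\sqrt n)^n$$
choices, because $D^2\le n$. Hence $T_{\rm F2}\le n^{O(1)}(3D\sqrt n)^n$, which gives the claim for all three models.

*Upper bounds with deletion variables.* Theorem 4.3 and property 1 give $O(n^4\,3^{1.2dn})\le4^{dn}$ leaves.

For $d\le n^{1/5}$, branch on the edge deletion variables in order, but stop as soon as $2n$ edges of one graph are kept. Some component of these edges has at least twice as many edges as nodes. It does not embed in the other graph, so exploring it closes the subproblem with $O(n^3D^n)$ leaves.

Any branch that is not stopped keeps fewer than $4n$ edges in total. We close it as in Theorem 4.3 with $O(n^4\,16^n)$ leaves. Each graph has at most $(ed/2)^{2n}$ edge sets of size at most $2n$. The total is at most $n^{O(1)}(ed/2)^{4n}D^n\le(d\log n)^{5n}$. □

Since $\eta$ is arbitrary, for $d\to\infty$ with $d=n^{o(1)}$ and any $r=o(n)$ we obtain whp
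$$T^{r}_{\rm FORI}=(n!)^{1/2+o(1)},\qquad T_{\rm F1}=(n!)^{o(1)} .$$
The same gap separates (F2+) from (F1+), although these two have identical LP bounds.

### 6.3 Other branching variables

We finally show that other local auxiliary variables cannot remove the remaining exponential growth.

An *$s$-local tree* works with the variables of (FORI). It branches on any two inequalities in the variables of a common set $U$ with $|U|\le s$, provided that every integer solution satisfies at least one of them. Every variable of every model in Section 3 is an affine function of the variables of at most two nodes. Branching on it is therefore 2-local.

The proof adapts the distinction between true and false disjunctions in [1, Theorem 1.4].

**Theorem 6.5.** *Let $d_0\le d\le n^{1/2-\eta}$. Whp, for all $1\le s\le\rho n$, every $s$-local tree whose leaves are closed with $\rho n$-local cuts has at least $2^{n/(2s)}$ leaves. In particular, for constant $d\ge d_0$, whp the smallest trees of (F1), (F1+) and (FORI-D) have size $2^{\Theta(n)}$.*

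*Proof.* Descend the tree while *freezing* variables. We maintain that some integer solution agrees with the frozen values, and that all such solutions lie in the current subproblem.

If one child contains all these solutions, enter only that child. Otherwise each child contains at least one of them, and we *fork* into both. In each child, choose such a solution and freeze its values on the variables of the branching set $U$. Call the nodes of $U$ and their partners *touched*. A fork touches at most $s$ nodes of each graph.

Suppose that a leaf is reached after fewer than $n/(2s)$ forks. Let $\sigma$ take the frozen values and be 0 elsewhere. This is an integer solution, since an edge variable is frozen only together with its node variables.

Each graph has at least $n/2-\beta n\ge\beta n$ untouched nodes of degree at most $2d$. Let $A$ and $F$ consist of all variables on these nodes. None of them is frozen, and (7) holds with $X=Z=\emptyset$. By Lemma 5.3 and (8), the leaf is not closed, a contradiction.

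So every explored path forks at least $n/(2s)$ times, which gives the lower bound. The last statement follows by taking $s=2$ and using Theorem 4.3. □

## 7 CONCLUSION AND FUTURE WORK

On the sparse random graphs of Theorem 6.4, neither orientation nor cuts on $o(n)$ nodes change the leading exponent of the smallest search tree as $d\to\infty$. Deletion variables leave the LP bound unchanged, yet for large constant degree they reduce the tree from factorial to single-exponential size. The model (FORI-D) combines this guarantee with the relaxation of (FORI), at the price of one variable per node and edge.

These results concern optimal trees, and the constants $d_0$ and $\rho$ are far from the benchmark range. They do not contradict the running times in [6], and we have not tested whether a solver benefits from branching on deletion variables first. That experiment is the natural next step. It also remains open whether cuts or disjunctions that span both graphs, and that can be found efficiently, yield trees of size $2^{o(n)}$ on these instances.

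## REFERENCES

[1] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. 2020. Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II. arXiv:2011.05474.

[2] O. Beyersdorff, N. Galesi, and M. Lauria. 2010. A lower bound for the pigeonhole principle in tree-like Resolution by asymmetric Prover–Delayer games. *Information Processing Letters* 110.

[3] L. Bülte, P. Mayer, L. Müller, and P. Mutzel. 2026. A Separator-based Algorithm for the Graph Edit Distance Problem. arXiv:2608.04583.

[4] D. Corneil and M. Goldberg. 1984. A non-factorial algorithm for canonical numbering of a graph. *Journal of Algorithms* 5.

[5] A. D'Ascenzo, J. Meffert, P. Mutzel, and F. Rossi. 2025. Accelerating Graph Similarity Search through Integer Linear Programming. arXiv:2511.02611.

[6] A. D'Ascenzo, J. Meffert, P. Mutzel, and F. Rossi. 2025. Enhancing Graph Edit Distance Computation: Stronger and Orientation-based ILP Formulations. *PVLDB* 18, 11, 4737–4749.

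[7] S. Dash, O. Günlük, and R. Hildebrand. 2018. Binary Extended Formulations. arXiv:1801.01208.

[8] S. S. Dey, Y. Dubey, and M. Molinaro. 2021. Lower Bounds on the Size of General Branch-and-Bound Trees. arXiv:2103.09807.

[9] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. 1986. On linear programs with random costs. *Mathematical Programming* 35.

[10] S. L. Hakimi. 1965. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute* 279.

[11] R. G. Jeroslow. 1974. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6.

[12] J. Lerouge, Z. Abu-Aisheh, R. Raveaux, P. Héroux, and S. Adam. 2017. New binary linear programming formulation to compute the graph edit distance. *Pattern Recognition* 72, 254–265.

[13] M. Limmer and N. M. Kriege. 2026. On the Complexity of Graph Edit Distance in Restricted Graph Classes. arXiv:2607.18914.

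[14] K. Makarychev, R. Manokaran, and M. Sviridenko. 2014. Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. *ACM Transactions on Algorithms* 10.

[15] M. W. P. Savelsbergh. 1994. Preprocessing and probing techniques for mixed integer programming problems. *ORSA Journal on Computing* 6.

[16] P. Shah, S. S. Dey, and M. Molinaro. 2024. Non-Monotonicity of Branching Rules with respect to Linear Relaxations. arXiv:2402.05213.
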